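# A SHORT PROOF OF ORACLE PERFORMANCE FOR THE BOOTSTRAP-TUNED LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hall, Lee and Park (2009) showed that the lasso has the oracle property when its coordinatewise penalties minimize an $m$-out-of-$n$ bootstrap estimate of mean squared error. We give a short, self-contained proof under their assumptions: fixed dimension, a bounded and asymptotically nonsingular design, independent and identically distributed errors with finite positive variance, a least-squares pilot, and $m\to\infty$ with $m=O\{n/(\log n)^{1+\eta}\}$. The idea is to take limits of the lasso solution maps, rather than of the penalties. Any limit commutes with translations of the nonzero coefficients, and an orthogonal decomposition then identifies it as oracle least squares. As the original proof requires, the $m$ covariates in the resample are centered at their own mean. If they are left unchanged, the same proof works when the means of the first $m$ and of all $n$ covariates differ by $o(m^{-1/4})$. An example shows that the theorem can otherwise be false.

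*Key words and phrases:* Equivariance, lasso, $m$-out-of-$n$ bootstrap, oracle property, penalty choice, variable selection.

## 1. Introduction

The lasso of Tibshirani (1996) selects variables and estimates their coefficients in one operation. Given a separate penalty for each coefficient, it can do both as well, asymptotically, as an oracle that knows which coefficients vanish. On the scale $n^{1/2}$, the penalties should diverge for the zero coefficients and tend to zero for the others. Zou (2006) built this behavior into the penalties by means of inverse weights. Hall, Lee and Park (2009), henceforth HLP, showed that in fixed dimension it arises automatically when an $m$-out-of-$n$ bootstrap estimate of mean squared error is minimized. That result, their Theorem 3, is our subject.

The difficulty is to show that optimal penalties must have this form. HLP follow the penalties along subsequences, separate finite limits from infinite ones, and derive a limiting penalized problem. They then solve that problem by appealing to the optimality, and the uniqueness of the optimum, of least squares in a Gaussian model. Theirs is the only earlier proof that we know.

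We work instead with the map that sends the noise to the rescaled estimation error. It is Lipschitz, with a constant that does not involve the penalties, so maps with bounded risk have a convergent subsequence. The limit is the sum of the oracle estimator and an independent term. Optimality forces the second term to vanish. The penalties can then be read from the Kuhn–Tucker conditions at a nonrandom point. No limiting penalized problem and no efficiency theorem are needed.

One point in the statement needs care. The proof in HLP treats the $m$ covariates in the resample as centered, whereas their description of the algorithm leaves those covariates unchanged. For the centered version we prove the theorem under exactly their assumptions. For the unchanged version we prove it under the condition (2.6) below, and show by example that their assumptions alone do not suffice.

The ingredients are classical. The rescaled criterion is that of Knight and Fu (2000); Ewald and Schneider (2018) study it with coordinatewise penalties and diverging coefficients. The Lipschitz property is an instance of Moreau's (1965) nonexpansiveness of proximal maps; see Tibshirani and Taylor (2012) for the lasso. Splitting an equivariant estimator into an efficient part and an independent remainder is the idea behind the work of Pitman (1939) and the convolution theorem of Hájek (1970). Checking a candidate solution against the Kuhn–Tucker conditions is the method of Zhao and Yu (2006) and Wainwright (2009). Our reduction to a triangular array, and our treatment of the bootstrap residuals, follow HLP; see also Freedman (1981). What we add is the compactness argument that joins these ideas, and the analysis of centering. For other bootstrap approaches to penalty choice, see Chatterjee and Lahiri (2011) and the survey of Wu and Wang (2020).

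## 2. Model and Bootstrap Methods

### 2.1. Model and estimator

Let $p$ be fixed, and suppose that

$$Y_i=\beta_0+x_i^{\mathrm T}\beta^0+\epsilon_i,\qquad 1\le i\le n, \tag{2.1}$$

where $\epsilon_1,\epsilon_2,\ldots$ are independent and identically distributed with mean zero and variance $\sigma^2\in(0,\infty)$. For some $q\in\{0,\ldots,p\}$, the first $q$ components of $\beta^0$ are zero and the others are nonzero. The covariates are $x_i=z_i-\bar z_n$, where $\bar z_n=n^{-1}\sum_{i\le n}z_i$ and the nonrandom $p$-vectors $z_i$ satisfy

$$\sup_i\|z_i\|<\infty,\qquad \Sigma_n\equiv\frac1n\sum_{i=1}^n(z_i-\bar z_n)(z_i-\bar z_n)^{\mathrm T}\to\Sigma, \tag{2.2}$$

with $\Sigma$ positive definite. We write $\Sigma^0$ for the lower right $(p-q)\times(p-q)$ block of $\Sigma$. For $\lambda\in[0,\infty)^p$, the lasso minimizes

$$S_\lambda(\beta)=\sum_{i=1}^n(Y_i-\bar Y-x_i^{\mathrm T}\beta)^2+\sum_{j=1}^p\lambda_j|\beta_j|. \tag{2.3}$$

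Throughout, $n$ is taken large enough for the Gram matrices that occur to be nonsingular.

### 2.2. Bootstrap algorithm

Let $\tilde\beta$ be the least-squares estimator. Its residuals $\hat\epsilon_i=Y_i-\bar Y-x_i^{\mathrm T}\tilde\beta$ sum to zero. Draw $\epsilon_1^*,\ldots,\epsilon_m^*$ from them at random with replacement, put $Y_i^*=\bar Y+x_i^{\mathrm T}\tilde\beta+\epsilon_i^*$, and let $\bar Y^*$ be the mean of $Y_1^*,\ldots,Y_m^*$. Define $\hat\beta^*_\lambda$ as the minimizer of

$$\sum_{i=1}^m\big\{Y_i^*-\bar Y^*-(z_i-c)^{\mathrm T}\beta\big\}^2+\sum_{j=1}^p\lambda_j|\beta_j|, \tag{2.4}$$

where the center $c$ is specified in Section 2.3. With $\mathcal Z$ denoting the data, set $\widehat{\mathrm{MSE}}(\lambda)=E(\|\hat\beta_\lambda^*-\tilde\beta\|^2\mid\mathcal Z)$. Let $\tilde\lambda$ be any measurable function of the data such that, with probability 1,

$$\widehat{\mathrm{MSE}}(\tilde\lambda)\le\inf_{\lambda\in[0,\infty)^p}\widehat{\mathrm{MSE}}(\lambda)+o(m^{-1}). \tag{2.5}$$

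This includes the exact minimizers used by HLP. Finally, put $\hat\lambda=(n/m)^{1/2}\tilde\lambda$, and let $\bar\beta$ minimize $S_{\hat\lambda}$.

### 2.3. Centering the resample

There are two versions of (2.4). The *centered* version has $c=\bar z_m$. This is the version to which the proof in HLP applies: they use their Theorem 2 for the resample, and its condition (3.4) requires the covariates to sum to zero. The *unchanged* version has $c=\bar z_n$, as in their Section 2.2. We cover both by assuming that

$$m^{1/4}(\bar z_m-c)\to0. \tag{2.6}$$

In the centered version (2.6) holds automatically. In the unchanged version it holds whenever $\bar z_k=\mu+o(k^{-1/4})$ for some $\mu$, and hence for almost every realization of a bounded, independent and identically distributed design.

## 3. Theoretical Properties

### 3.1. The lasso as a map

Given a positive-definite matrix $G$, vectors $g,w\in\mathbb R^p$ and penalties $\ell\in[0,\infty)^p$, let $U(w\mid G,g,\ell)$ be the unique minimizer in $u$ of

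$$u^{\mathrm T}Gu-2u^{\mathrm T}w+2\sum_{j=1}^p\ell_j|g_j+u_j|. \tag{3.1}$$

After rescaling, both (2.3) and (2.4) have this form, with $g$ the parameter, $w$ the noise and $U$ the estimation error.

Consider nonrandom $G_n$ and $g_n$, and random vectors $W_n$, such that

$$G_n\to\Sigma,\qquad g_{nj}\to0\ \ (j\le q),\qquad |g_{nj}|\to\infty\ \ (j>q), \tag{3.2}$$

$$W_n\to W\sim\mathrm N(0,\sigma^2\Sigma)\ \text{ in distribution},\qquad E(W_nW_n^{\mathrm T})\to\sigma^2\Sigma. \tag{3.3}$$

Define the risk $r_n(\ell)=E\|U(W_n\mid G_n,g_n,\ell)\|^2$. Let $H$ be the $p\times p$ matrix with lower right block $(\Sigma^0)^{-1}$ and zeros elsewhere. Then $H\Sigma H=H$, and $HW\sim\mathrm N(0,\sigma^2H)$ is the limiting error of oracle least squares.

**Theorem 1.** *Assume (3.2) and (3.3), with $\Sigma$ positive definite and $0<\sigma<\infty$.*

*(a) If nonrandom penalties $\ell_n$ satisfy $r_n(\ell_n)\le\inf_\ell r_n(\ell)+o(1)$, then*

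$$\ell_{nj}\to\infty\ \ (j\le q),\qquad \ell_{nj}\to0\ \ (j>q). \tag{3.4}$$

*(b) Let $\ell_n$ satisfy (3.4) in probability; it may be random and may depend on $W_n$. Then $\hat u_n=U(W_n\mid G_n,g_n,\ell_n)$ converges in distribution to $HW$. With probability tending to 1, the zero components of $g_n+\hat u_n$ are exactly the first $q$.*

Theorem 1 also contains the triangular-array result of HLP, their Theorem 2. To see this, take $G_n$, $g_n$ and $W_n$ to be the rescaled Gram matrix, parameter and score of the array; (3.3) then follows from Lindeberg's theorem.

### 3.2. Theory for the $m$-out-of-$n$ bootstrap

We apply part (a) of Theorem 1 to the resample and part (b) to the sample. This gives the main theorem of HLP.

**Theorem 2.** *Assume the model of Section 2.1, and that $m\to\infty$ and $m=O\{n/(\log n)^{1+\eta}\}$ for some $\eta>0$. Use either the centered version of the algorithm, or the unchanged version together with (2.6). Then:*

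*(a) with probability 1, $\hat\lambda_j/n^{1/2}\to\infty$ for $j\le q$ and $\hat\lambda_j/n^{1/2}\to0$ for $j>q$;*

*(b) $P(\{j:\bar\beta_j=0\}=\{1,\ldots,q\})\to1$;*

*(c) the last $p-q$ components of $n^{1/2}(\bar\beta-\beta^0)$ converge jointly in distribution to $\mathrm N\{0,\sigma^2(\Sigma^0)^{-1}\}$.*

*If the bound on $m$ is relaxed to $m=o(n)$, then (b) and (c) still hold, and (a) holds in probability.*

### 3.3. Why centering matters

Leaving the covariates unchanged adds the term $m\{(\bar z_m-\bar z_n)^{\mathrm T}\beta\}^2$ to the centered criterion. This biases the bootstrap estimator, and the optimal penalties may try to correct a bias that the original sample does not have. The next result, which is not used in proving either theorem, shows that (2.6) cannot be omitted or weakened to boundedness.

**Proposition.** *There is a model as in Section 2.1, with $p=2$, $q=0$, $\sigma=1$ and $\Sigma=I$, for which the following holds when $m=\lfloor n^{1/2}\rfloor$. The sequence $m^{1/4}(\bar z_m-\bar z_n)$ is bounded, but in the unchanged version $\hat\lambda/n^{1/2}\to(0,2)^{\mathrm T}$ with probability 1, and $n^{1/2}(\bar\beta-\beta^0)\to\mathrm N\{(0,-1)^{\mathrm T},I\}$ in distribution. Thus (a) and (c) of Theorem 2 both fail.*

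## 4. Technical Arguments

### 4.1. Proof of Theorem 1

*Step 1: Three consequences of the Kuhn–Tucker conditions.* Fix $G$, $g$ and $\ell$, and write $U(w)$ for the minimizer of (3.1). Let $\rho$ be the smallest eigenvalue of $G$, and put $b=\min_{j>q}|g_j|$, with $b=\infty$ if $q=p$. By convexity, $u=U(w)$ if and only if $t=w-Gu$ satisfies

$$|t_j|\le\ell_j\quad\text{and}\quad t_j(g_j+u_j)=\ell_j|g_j+u_j|\qquad\text{for all }j. \tag{4.1}$$

First, let $(u,t)$ and $(u',t')$ correspond to $w$ and $w'$. By (4.1), $(t-t')^{\mathrm T}(g+u)\ge0\ge(t-t')^{\mathrm T}(g+u')$. Subtracting gives $(u-u')^{\mathrm T}G(u-u')\le(w-w')^{\mathrm T}(u-u')$, and so

$$\|U(w)-U(w')\|\le\rho^{-1}\|w-w'\|. \tag{4.2}$$

Second,

$$U(w+Gh)=U(w)+h\qquad\text{if }h_1=\cdots=h_q=0\text{ and }\|U(w)\|+\|h\|<b, \tag{4.3}$$

because replacing $(w,u)$ by $(w+Gh,u+h)$ changes neither $t$ nor the signs of $g+u$.

Third, define $H_G$ from $G$ as $H$ was defined from $\Sigma$. Put $g^\circ=(g_1,\ldots,g_q,0,\ldots,0)^{\mathrm T}$, let $s_j=0$ for $j\le q$ and $s_j=\ell_j\,\mathrm{sgn}(g_j)$ for $j>q$, and consider the candidate

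$$u^\circ=H_G(w+Gg^\circ-s)-g^\circ,\qquad t^\circ=w-Gu^\circ. \tag{4.4}$$

Then $g_j+u_j^\circ=0$ for $j\le q$, and $t_j^\circ=s_j$ for $j>q$. By (4.1), therefore, $U(w)=u^\circ$ provided that

$$|t_j^\circ|\le\ell_j\text{ for all }j\le q,\quad\text{and either }\|u^\circ\|<b\text{ or }\ell_j=0\text{ for all }j>q. \tag{4.5}$$

*Step 2: The oracle bounds the optimal risk.* Fix $n$, and take $\ell_j=K$ for $j\le q$ and $\ell_j=0$ for $j>q$. Then $u^\circ$ and $t^\circ$ do not depend on $K$, so for each $w$ we have $U(w)=u^\circ$ once $K$ is large. Also $U(-Gg)=-g$ by (4.1), so (4.2) gives the bound $\|U(w)\|\le\|g\|+\rho^{-1}\|w+Gg\|$, which is free of $K$. Letting $K\to\infty$, dominated convergence yields

$$\inf_\ell r_n(\ell)\le E\|H_{G_n}(W_n+G_ng_n^\circ)-g_n^\circ\|^2.$$

By (3.2) and (3.3), the right-hand side tends to $E\|HW\|^2$. Hence the penalties in part (a) satisfy

$$\limsup_{n\to\infty}r_n(\ell_n)\le E\|HW\|^2. \tag{4.6}$$

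*Step 3: The limiting map.* Write $U_n=U(\cdot\mid G_n,g_n,\ell_n)$. By (4.2) these maps have a common Lipschitz constant $C$, and by (4.6),

$$\|U_n(0)\|\le E\|U_n(W_n)\|+C\,E\|W_n\|=O(1).$$

It is enough to show that every subsequence has a further subsequence along which (3.4) holds. By the Arzelà–Ascoli theorem, we may therefore assume that $U_n$ converges, uniformly on compact sets, to a Lipschitz map $\phi$. Since $\min_{j>q}|g_{nj}|\to\infty$, passing to the limit in (4.3) gives

$$\phi(w+\Sigma h)=\phi(w)+h\qquad\text{for all }w,\text{ and all }h\text{ with }h_1=\cdots=h_q=0.$$

Put $R=W-\Sigma HW$. Taking $w=R$ and $h=HW$, we obtain $\phi(W)=HW+\phi(R)$. The jointly normal vectors $HW$ and $R$ have cross-covariance $\sigma^2(H\Sigma-H\Sigma H\Sigma)=0$, so they are independent, and $HW$ has mean zero. Moreover, $U_n(W_n)\to\phi(W)$ in distribution. Fatou's lemma and (4.6) now give

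$$E\|HW\|^2+E\|\phi(R)\|^2=E\|\phi(W)\|^2\le\liminf_{n\to\infty}r_n(\ell_n)\le E\|HW\|^2.$$

Thus $\phi(W)=HW$ almost surely. Since $\phi$ is continuous and $W$ has a positive density, $\phi(w)=Hw$ for every $w$.

*Step 4: Completion.* Fix $K>0$, and take $w_j=K$ for $j\le q$ and $w_j=0$ for $j>q$. Then $U_n(w)\to Hw=0$, so $t_n=w-G_nU_n(w)\to w$. Apply (4.1) at this $w$. For $j\le q$ we get $\ell_{nj}\ge|t_{nj}|\to K$, and $K$ is arbitrary. For $j>q$ the $j$th component of $g_n+U_n(w)$ is eventually nonzero, so $\ell_{nj}=|t_{nj}|\to0$. This proves (a).

For (b), form the candidate (4.4) with $(G,g,\ell,w)=(G_n,g_n,\ell_n,W_n)$. Here $g^\circ\to0$ and $s\to0$ in probability, so $u^\circ=HW_n+o_p(1)$, and both $u^\circ$ and $t^\circ$ are $O_p(1)$. By (3.2) and (3.4), with probability tending to 1 we have $\|u^\circ\|<b$ and (4.5) holds. On that event $\hat u_n=u^\circ$, and exactly the first $q$ components of $g_n+u^\circ$ vanish. ∎

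### 4.2. Proof of Theorem 2

*Step 1: Rescaling.* Put $\xi_i=z_i-\bar z_m$ and $a=\bar z_m-c$, and let $\bar\epsilon^*$ be the mean of the $\epsilon_i^*$. The $i$th residual in (2.4) is

$$\{\epsilon_i^*-\bar\epsilon^*-\xi_i^{\mathrm T}(\beta-\tilde\beta)\}-a^{\mathrm T}\beta,$$

and the terms in braces sum to zero over $i\le m$. Substituting $\beta=\tilde\beta+m^{-1/2}u$ therefore turns (2.4) into (3.1), up to terms free of $u$, with $\ell=\lambda/(2m^{1/2})$ and

$$G_n=\Sigma_m+aa^{\mathrm T},\qquad g_n=m^{1/2}\tilde\beta,\qquad W_n=m^{-1/2}\sum_{i=1}^m\xi_i\epsilon_i^*-m^{1/2}(a^{\mathrm T}\tilde\beta)\,a.$$

Conditional on the data, $r_n(\ell)=m\,\widehat{\mathrm{MSE}}(\lambda)$. By (2.5), the penalties

$$\ell_n=\frac{\tilde\lambda}{2m^{1/2}}=\frac{\hat\lambda}{2n^{1/2}}$$

satisfy the hypothesis of Theorem 1(a) with probability 1.

*Step 2: Verification of (3.2) and (3.3).* Kolmogorov's strong law states that $\sum_{i\le n}X_i=o(d_n)$ almost surely if the $X_i$ are independent with mean zero, $d_n\uparrow\infty$ and $\sum_i\mathrm{var}(X_i)/d_i^2<\infty$. Take $d_n^2=n(\log n)^{1+\eta}$ for $n\ge2$, and apply the law to $\epsilon_i$ and to the components of $z_i\epsilon_i$. It gives $\tilde\beta-\beta^0=\Sigma_n^{-1}n^{-1}\sum_{i\le n}(z_i-\bar z_n)\epsilon_i=o(d_n/n)$. Since $m^{1/2}d_n/n=O(1)$,

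$$m^{1/2}(\tilde\beta-\beta^0)\to0\quad\text{with probability 1}. \tag{4.7}$$

Fix a data sequence for which (2.5) and (4.7) hold, as do the strong laws for $\epsilon_i$, $\epsilon_i^2$ and $\epsilon_i^2I(|\epsilon_i|>k)$, $k=1,2,\ldots$. Then (3.2) follows from (2.2), (2.6) and (4.7).

The differences $\hat\epsilon_i-\epsilon_i=-\bar\epsilon-x_i^{\mathrm T}(\tilde\beta-\beta^0)$ tend to zero uniformly in $i\le n$. Hence $\hat\sigma^2\equiv n^{-1}\sum_i\hat\epsilon_i^2\to\sigma^2$, and

$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\hat\epsilon_i^2I(|\hat\epsilon_i|>2k)\le4E\{\epsilon_1^2I(|\epsilon_1|>k)\},$$

where the right-hand side tends to zero as $k\to\infty$. As the $\xi_i$ are uniformly bounded and $m\to\infty$, this is enough for Lindeberg's condition. The sum $m^{-1/2}\sum_i\xi_i\epsilon_i^*$, which has mean zero and covariance $\hat\sigma^2\Sigma_m\to\sigma^2\Sigma$, therefore converges in distribution to $\mathrm N(0,\sigma^2\Sigma)$. The other term of $W_n$ is constant given the data, and tends to zero by (2.6). So (3.3) holds, and Theorem 1(a) proves part (a).

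*Step 3: Completion.* Substituting $\beta=\beta^0+n^{-1/2}u$ turns $S_{\hat\lambda}$ into (3.1), with the same $\ell_n$ and with

$$G=\Sigma_n,\qquad g=n^{1/2}\beta^0,\qquad w=Z_n\equiv n^{-1/2}\sum_{i=1}^nx_i\epsilon_i.$$

These satisfy (3.2) and, by Lindeberg's theorem, (3.3). Theorem 1(b) gives parts (b) and (c).

If only $m=o(n)$ is assumed, then $mE\|\tilde\beta-\beta^0\|^2=(m/n)\sigma^2\,\mathrm{tr}(\Sigma_n^{-1})\to0$. Every subsequence then has a further subsequence along which (4.7), and hence (a), holds. Thus (a) holds in probability, which is all that Theorem 1(b) requires. ∎

### 4.3. Proof of the Proposition

Take standard normal errors, $\beta^0=(1,1)^{\mathrm T}$ and $v=(2,-1)^{\mathrm T}$. Let $z_i=e_i+\frac34i^{-1/4}v$, where $e_i$ cycles through the four points $(\pm1,\pm1)^{\mathrm T}$. Then (2.2) holds with $\Sigma=I$, and $\bar z_k=k^{-1/4}v+O(k^{-1})$. Hence $a=\bar z_m-\bar z_n$ satisfies $m^{1/4}a\to v$.

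Steps 1 and 2 of Section 4.2 apply, except that now $m^{1/2}(a^{\mathrm T}\tilde\beta)a\to(v^{\mathrm T}\beta^0)v=v$. So, for almost every data sequence, $G_n\to I$, both components of $g_n$ tend to $+\infty$, and $W_n\to W'\sim\mathrm N(-v,I)$ in distribution, with convergence of second moments. In particular, $\|W_n\|^2$ is uniformly integrable.

Since $r_n(\ell_n)\le r_n(0)+o(1)=O(1)$, the vectors $U_n(0)$ are bounded, as in Step 3 of Section 4.1. By (4.1), $\ell_n=-G_nU_n(0)$ for large $n$, so $\ell_n$ is bounded too.

Now suppose that penalties $\ell_n'$ converge to a finite $\ell'$ along a subsequence. By (4.1), $U(w\mid G_n,g_n,\ell_n')=G_n^{-1}(w-\ell_n')$ on any given bounded set of $w$, for all large $n$. By (4.2), the norm of $U(w\mid G_n,g_n,\ell_n')$ is at most a constant multiple of $1+\|w\|$ for every $w$. Therefore

$$r_n(\ell_n')\to E\|W'-\ell'\|^2=2+(2+\ell_1')^2+(1-\ell_2')^2.$$

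On $[0,\infty)^2$ this limit is uniquely minimized at $(0,1)^{\mathrm T}$. Comparison with that constant choice shows that $(0,1)^{\mathrm T}$ is the only limit point of $\ell_n$. Hence $\hat\lambda/n^{1/2}=2\ell_n\to(0,2)^{\mathrm T}$ with probability 1.

Finally, (4.4) and (4.5) with $q=0$ show that $n^{1/2}(\bar\beta-\beta^0)=\Sigma_n^{-1}(Z_n-\ell_n)$ with probability tending to 1. The right-hand side converges in distribution to $\mathrm N\{(0,-1)^{\mathrm T},I\}$. ∎

## References

Chatterjee, A. and Lahiri, S. N. (2011). Bootstrapping lasso estimators. *J. Amer. Statist. Assoc.* **106**, 608-625.

Ewald, K. and Schneider, U. (2018). Uniformly valid confidence sets based on the Lasso. *Electron. J. Statist.* **12**, 1358-1387.

Freedman, D. A. (1981). Bootstrapping regression models. *Ann. Statist.* **9**, 1218-1228.

Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete* **14**, 323-330.

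Hall, P., Lee, E. R. and Park, B. U. (2009). Bootstrap-based penalty choice for the lasso, achieving oracle performance. *Statist. Sinica* **19**, 449-471.

Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. *Ann. Statist.* **28**, 1356-1378.

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* **93**, 273-299.

Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* **30**, 391-421.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B* **58**, 267-288.

Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. *Ann. Statist.* **40**, 1198-1232.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* **55**, 2183-2202.

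Wu, Y. and Wang, L. (2020). A survey of tuning parameter selection for high-dimensional regression. *Annu. Rev. Stat. Appl.* **7**, 209-226.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* **7**, 2541-2563.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* **101**, 1418-1429.
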